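# Chaotic Generation in Wide Skew-Symmetric Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew-symmetric weights are used in Recurrent Neural Networks (RNNs) to obtain free dynamics that never die out and gradients that neither vanish nor explode. We show that wide random networks have the first property and lack the second. Consider $\dot x=\tanh(Ax)$ with an $n\times n$ Gaussian skew-symmetric matrix $A$, started from a typical state with any positive energy per neuron. We prove that there is $c>0$ such that, for every time $t$ and with probability tending to one as $n\to\infty$, at least $cn$ singular values of the Jacobian exceed $e^{ct}$ and at least $cn$ lie below $e^{-ct}$. This happens although the system is noise-free and conservative, and its linearization has purely imaginary eigenvalues at every state. We also identify the signal generated by a neuron in the wide limit and prove that its power spectrum has a bounded density, so that it contains no periodic component.

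## 1 Introduction

A recurrent model that works on an unending stream of data must remain active when its input stops, and must carry information over long times. Casoni, Guidi, Betti, Melacci and Gori [1] call the first ability *perpetual generation*. They propose to obtain it from skew-symmetric weights and odd, bounded activation functions, and they relate it to the second ability, whose classical obstacle is the vanishing or explosion of gradients [2]. Skew-symmetry is also the principle behind the stable architectures of [3, 4], because it places the eigenvalues of the linearized system on the imaginary axis.

The analysis in [1] covers block-diagonal weights, for which the network is a collection of independent planar oscillators. Larger networks are simulated there and show richer spectra. This leaves open what a wide, densely connected skew-symmetric network generates, and whether it keeps the marginal stability of the linear case. Instantaneous eigenvalues are known to give no guarantee of stability [5], but this does not tell us how a typical network behaves.

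**Contributions.** We answer both questions for Gaussian weights. (*i*) We prove that a linear skew-symmetric network with fluctuating gains expands a positive fraction of all directions exponentially fast, under a weak non-recurrence condition on the gains. (*ii*) We derive the wide limit of the nonlinear network, prove that its power spectrum is absolutely continuous, and compute the exact rate at which the state of a neuron diffuses. (*iii*) We combine these results to prove that the nonlinear network is extensively chaotic at every weight scale and every positive energy per neuron. In the wide limit there is no ordered phase.

## 2 Skew-Symmetric System Dynamics

**Overview of earlier work.** Conservation laws for skew-symmetric interactions are familiar in population dynamics, where Kerner [6] introduced the associated Gibbs measures, and in zero-sum games [7]. Chaos in such systems has been observed numerically [8] and studied by non-rigorous mean-field methods [9].

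For dissipative networks with independent weights, mean-field theory predicts chaos above a critical weight scale [10], and simulations show that it is extensive [11]. Recently, Clark [12] and Wang and Dai [13] derived mean-field equations for the whole Lyapunov spectrum of that model. The derivation in [12] assumes an exchange of limits. Partially symmetric weights are treated in [14]. In the model of [10], chaos sets in when the rest state becomes linearly unstable. A skew-symmetric network has no such instability.

Rigorous lower bounds on Lyapunov exponents of high-dimensional systems without an invariant cone structure have mostly relied on added noise [15, 16]. Rigorous mean-field limits are known for Langevin dynamics with symmetric weights [17, 18], and mixing is known for a particle coupled to a prescribed harmonic bath [19]. In our problem there is no noise, and the bath is the network itself. We know of no earlier proof of extensive exponential instability for a conservative random network.

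We borrow several ideas. Expressing growth rates by determinants goes back to Thouless [20]. The principle that zero growth forces rigid coefficients is that of Kotani theory [21], which however concerns almost every value of a spectral parameter, whereas we need one prescribed value. We use Hermitization [22], as does [12], together with the cavity method and a Perron–Frobenius bound for Dyson equations in the spirit of [23].

**Modeling wide RNNs.** Let $\sigma$ be odd, bounded and $C^3$ with bounded derivatives. Assume that $\sigma'(0)=1$ and that $\sigma'$ is strictly decreasing on $[0,\infty)$, so that $0<\sigma'\le1$. The main example is $\tanh$. The free dynamics studied in [1], and the equation for the pre-activations $y=Ax$, are
$$\dot x=\sigma(Ax),\qquad \dot y=A\sigma(y),\qquad A=-A^\top, \tag{1}$$
with $\sigma$ applied component-wise. We take the entries $A_{ij}$, $i<j$, independent with law $\mathcal N(0,1/n)$. Multiplying $A$ by a constant only rescales time in the equation for $y$. We work with that equation. For even $n$ it is almost surely equivalent to the first.

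Put $\Psi(a)=\int_0^a\sigma$ and $H(y)=\sum_i\Psi(y_i)$. The flow conserves $H$, since $\sigma(y)^\top A\sigma(y)=0$. It conserves volume, since $A_{ii}=0$. Hence, for every $\beta>0$ and every $A$, it preserves the product measure $\mu_\beta^{\otimes n}$, where $\mu_\beta(da)\propto e^{-\beta\Psi(a)}da$. The energy per neuron $\int\Psi\,d\mu_\beta$ takes every positive value as $\beta$ varies.

The Jacobian $J(t)=\partial y(t)/\partial y(0)$ solves
$$\dot J=AD(t)J,\qquad J(0)=\mathrm{Id}, \tag{2}$$
where $D(t)=\operatorname{diag}\sigma'(y_i(t))$ contains the *gains* of the neurons. The Jacobian in the variable $x$ is $J(t)^{-\top}$. For a matrix $M$ with singular values $s_i(M)$, we measure expansion by
$$\Lambda(M)=\sum_i\log\max\{1,s_i(M)\}.$$
Thus $\Lambda(J(t))/t$ is the sum of the positive finite-time Lyapunov exponents.

**Theorem 1 (Extensive chaos).** *Let $y(0)$ be independent of $A$. Suppose that it has law $\mu_\beta^{\otimes n}$ for some $\beta>0$, or is uniform on $\{H\le ne\}$ for some $e>0$. There is $h>0$, depending only on $\sigma$ and on $\beta$ or $e$, such that for every $t>0$*
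$$\lim_{n\to\infty}\mathbb P\big(\Lambda(J(t))\ge hnt\big)=1.$$
*Moreover, with probability tending to one, at least $hn/6$ singular values of $J(t)$ are at least $e^{ht/2}$, and at least $hn/6$ are at most $e^{-ht/2}$.*

**Theorem 2 (The generated signal).** *Let $y(0)\sim\mu_\beta^{\otimes n}$ be independent of $A$. The empirical law of the paths $y_1,\dots,y_n$ converges in probability to the law of a stationary, time-reversible process $Y$. This is the unique law such that*
$$\dot Y(t)=\xi(t)-\beta\int_0^tQ(t-s)\,\sigma(Y(s))\,ds,\qquad Q(t)=\mathbb E\,\sigma(Y(t))\sigma(Y(0)),\qquad t\in\mathbb R, \tag{3}$$
*where $Y(0)\sim\mu_\beta$ and $\xi$ is an independent, continuous, centered Gaussian process with covariance $Q(t-s)$. Furthermore:*

1. *$Q(t)=\int e^{i\omega t}\nu(\omega)\,d\omega$ with $0\le\nu\le1/(\pi\beta)$. In particular, $Q\in L^2$ and $Q(t)\to0$.*
2. *$\mathbb E\big(\int_0^t\sigma(Y(s))\,ds\big)^2\sim2t/\beta$ as $t\to\infty$.*

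The integral in the last statement is the wide limit of $x_i(t)-x_i(0)$. The state of a neuron therefore spreads diffusively.

**Remark 1.** The matrix $AD(t)$ is similar to the skew-symmetric matrix $D^{1/2}AD^{1/2}$, so its eigenvalues are always purely imaginary. With the identity activation, $J(t)$ is orthogonal. Theorem 1 shows that the nonlinearity destroys this behavior however small the amplitude of the neurons.

**Remark 2.** As usual in mean-field theory, the width tends to infinity first. The essential point is that $h$ does not depend on $t$. We make no claim about the limit $t\to\infty$ at fixed $n$.

**Notation and classical tools.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ never depend on $n$. We use the following facts [24, 25, 26].

- $\mathbb P(\|A\|>s)\le Ce^{-cns^2}$ for $s\ge3$. When estimating quantities bounded by $e^{C(1+\|A\|)}$, we may therefore assume $\|A\|\le3$, and we do so without comment.
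- A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2K^2)}$.
- Products of copies of $\mu_\beta$ and $\mathcal N(0,1)$ satisfy $\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2$, because these laws are log-concave.
- If $a\sim\mathcal N(0,\mathrm{Id}/n)$, then $a^\top Ba=\frac1n\operatorname{tr}B+O(\|B\|n^{-1/2})$ in $L^2$.
- By the singular value inequalities of Horn and Mirsky,
$$\Lambda(MM')\le\Lambda(M)+\Lambda(M'),\qquad|\Lambda(M)-\Lambda(M')|\le\sqrt n\,\|M-M'\|_F. \tag{4}$$

## 3 Linear RNNs with Fluctuating Gains

We first study Eq. (2) when the gains are independent of the weights.

**Theorem 3.** *Let $d$ be a stationary, time-reversible process with continuous paths in $(0,1]$. Suppose that $v(t)=\mathbb E|d(t)-d(0)|^2$ satisfies*
$$v(t)\le Ct^2,\qquad\liminf_{t\to\infty}v(t)>0. \tag{5}$$
*Let the diagonal entries of $D$ be independent copies of $d$, independent of $A$. Then there is $h>0$ such that the solution of Eq. (2) satisfies $\liminf_n\frac1n\mathbb E\Lambda(J(t))\ge ht$ for all $t>0$.*

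We will bound the growth rate from below by a log-determinant, and perturb the latter by a causal filter of strength $\lambda$. Causality forces the perturbed value to be at least $\lambda\delta^2$, where $\delta=\frac12\mathbb Ed$. On the other hand, the gains mix positive and negative frequencies, and this limits the slope in $\lambda$ to $\delta^2/2$. The two facts are compatible only if the unperturbed value is positive.

### 3.1 A determinant for the growth rate

Let $T$ be a large even integer, $\tau=1/T$ and $L=T^2$. Sample the gain cyclically by setting
$$\mathsf d(\ell)=d\big(\tau\,[(\ell+\ell_0)\bmod L]\big),\qquad\ell=1,\dots,L,$$
where $\ell_0$ is independent and uniform modulo $L$. The law of $\mathsf d$ is invariant under cyclic shifts and reflection. We also write $\mathsf d$ for the corresponding $L\times L$ diagonal matrix.

Since $\sqrt v$ is subadditive, (5) gives $v(t)\ge c\min(t^2,1)$. The mean square increment of $\mathsf d$ at cyclic lag $0\le j<L$ is $(1-j/L)v(j\tau)+(j/L)v(T-j\tau)$. Therefore
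$$c\min\{(j\tau)^2,1\}\le\mathbb E|\mathsf d(\ell+j)-\mathsf d(\ell)|^2\le C(j\tau)^2,\qquad|j|\le L/2. \tag{6}$$

We use the orthonormal basis $L^{-1/2}(e^{i\vartheta\ell})_\ell$ of $\mathbb C^L$, where $\vartheta\in(-\pi,\pi)$ runs over the odd multiples of $\pi/L$. It diagonalizes the antiperiodic shift, which has simple spectrum. We label the basis by the *frequencies* $\omega=2T\tan(\vartheta/2)$. A *multiplier* is a matrix that is diagonal in this basis, and we identify it with a function of $\omega$. Multipliers are Toeplitz matrices in the time index.

The frequencies are symmetric about zero, are at least $2\pi/T$ apart, and satisfy $\pi/T\le|\omega|\le2T^3$. In this section we write
$$\int f=\frac1T\sum_\omega f(\omega),\qquad w=(1+\omega^2)^{-1/2}.$$
If $f\geq0$ is even and nonincreasing in $|\omega|$, then $\int f\le\int_{\mathbb R}f\,d\omega$. If $f=O(w^2)$ is piecewise continuous, then $\int f\to\frac1{2\pi}\int_{\mathbb R}f\,d\omega$ as $T\to\infty$.

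Define two integration matrices by
$$I_{\ell j}=\tfrac\tau2\operatorname{sgn}(\ell-j),\qquad I_0=I+\tfrac\tau2\mathbf 1\mathbf 1^\top.$$
Summing a geometric series shows that $I$ is the multiplier $1/(i\omega)$. The matrix $I_0$ is lower triangular, that is, causal. Our filter is
$$V=W+W^2,\qquad W=\mathrm{Id}-(\mathrm{Id}+\delta I)^{-1}=\frac{\delta}{\delta+i\omega}.$$
Writing $V=\phi+i\psi$, we have
$$\phi=\frac{2\delta^4}{(\delta^2+\omega^2)^2},\qquad\psi\text{ odd},\qquad|\phi+i\psi|\le2w. \tag{7}$$

Give each neuron an independent copy $\mathsf d_i$ of $\mathsf d$. Put $N_\ell=\operatorname{diag}_i(1/\mathsf d_i(\ell))\ge\mathrm{Id}$ and $N=\bigoplus_\ell N_\ell$, acting on $\mathbb C^L\otimes\mathbb C^n$. The midpoint rule for Eq. (2) has propagator
$$M=M_L\cdots M_1,\qquad M_\ell=\mathrm{Id}+\tau A\big(N_\ell-\tfrac\tau2A\big)^{-1}.$$
The inverse here has norm at most one.

For $\lambda\ge0$ and $\eta>0$, define the real matrices
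$$X=N-I\otimes A+\lambda V,\qquad\mathbf X=\begin{pmatrix}X&\eta w\\-\eta w&X^\top\end{pmatrix}.$$
Identity factors in tensor products are omitted. With $\tilde X=w^{-1/2}Xw^{-1/2}$, we have
$$\det\mathbf X=(\det w)^2\det(\tilde X\tilde X^\top+\eta^2)\ge(\det X)^2, \tag{8}$$
and this holds for any real matrix $X$.

Introduce the quaternion units $\mathbf i=\operatorname{diag}(i,-i)$ and $\mathbf j=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Since $N-I\otimes A$ is symmetric,
$$\mathbf X=N-I\otimes A-Z,\qquad Z=-\lambda(\phi+\psi\,\mathbf i)+\eta w\,\mathbf j.$$
The Hermitian part of $\mathbf j\mathbf X$ is $\eta w$, so $\|\mathbf X^{-1}\|\le3T^3/\eta$. Finally, set
$$F_n(\eta,\lambda)=\frac1{2nT}\,\mathbb E\log\frac{\det\mathbf X}{(\det N)^2}.$$

**Lemma 1.** *(a) For fixed $T$,*
$$\limsup_{\eta\to0}\,\limsup_{n\to\infty}\Big[F_n(\eta,0)-\frac{\mathbb E\Lambda(M)}{nT}\Big]\le2\tau.$$
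*(b) For fixed $\eta$ and $\lambda$, $\ \liminf_{T\to\infty}\liminf_{n\to\infty}F_n(\eta,\lambda)\ge\lambda\delta^2$.*

*Proof:* (a) At $\lambda=0$ we have $\det\mathbf X=|\det(X+i\eta w)|^2$. The matrix $X_0=N-I_0\otimes A$ is block triangular, with diagonal blocks $N_\ell-\frac\tau2A$, so $\|X_0^{-1}\|\le C_T$. Since $X=X_0+\frac\tau2\mathbf 1\mathbf 1^\top\otimes A$, for small $\eta$
$$\det(X+i\eta w)=\det(X_0+i\eta w)\,\det\Big(\mathrm{Id}+\tfrac\tau2(\mathbf 1^\top\otimes A)(X_0+i\eta w)^{-1}(\mathbf 1\otimes\mathrm{Id})\Big).$$
Suppose $X_0f=\mathbf 1\otimes z_0$, and put $z_\ell=z_0+\tau A\sum_{j\le\ell}f_j$. Then $(N_\ell-\frac\tau2A)f_\ell=z_{\ell-1}$, so $z_\ell=M_\ell z_{\ell-1}$. The last matrix above is thus $\frac12(\mathrm{Id}+M)$, up to an error of norm $C_T\eta$. The logarithm of the modulus of its determinant is at most $\Lambda(M)+C_Tn\eta$.

Also $|\det(X_0+i\eta w)|\le|\det X_0|\,e^{C_Tn\eta}$. Since $A$ has zero diagonal, Hadamard's inequality gives
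$$\log\frac{|\det X_0|}{\det N}=\sum_\ell\log\big|\det\big(\mathrm{Id}-\tfrac\tau2AN_\ell^{-1}\big)\big|\le\frac{L\tau^2}8\|A\|_F^2\le2\tau nT.$$

(b) Replace $I$ by $I_0$ in both $V$ and $X$, and call the results $V_\triangle$ and $X_\triangle$. The matrix $V_\triangle$ is triangular, with diagonal entries $\alpha=\delta\tau/2+O(\tau^2)$. Adding a real skew-symmetric matrix to a positive definite one cannot decrease its determinant. Hence
$$\det X_\triangle=\prod_\ell\det\big(N_\ell+\lambda\alpha-\tfrac\tau2A\big)\ge\det N\prod_{i,\ell}\big(1+\lambda\alpha\,\mathsf d_i(\ell)\big).$$
Because $I_0-I$ has rank one, the doubled matrices $\mathbf X_\triangle$ and $\mathbf X$ differ by a matrix of rank at most $6n$. Its norm is at most $CT$, as $\|(\mathrm{Id}+\delta I_0)^{-1}\|\le1$. By (8),
$$(\det X_\triangle)^2\le\det\mathbf X_\triangle\le(1+CT^4/\eta)^{6n}\det\mathbf X.$$
Therefore $\liminf_nF_n\ge T\,\mathbb E\log(1+\lambda\alpha d)-\frac3T\log(1+CT^4/\eta)$. The right-hand side tends to $\lambda\delta\,\mathbb Ed/2=\lambda\delta^2$. $\square$

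### 3.2 The wide limit of the resolvent

Fix $T,\eta,\lambda$. Let $G^{(n)}$ be the expectation of the $2L\times2L$ diagonal block of $\mathbf X^{-1}$ that belongs to neuron 1. These matrices are bounded uniformly in $n$.

**Lemma 2.** *Every limit point $G$ of $G^{(n)}$ is a multiplier $G_0+G_1\mathbf i+G_2\mathbf j$ with real components. Here $G_0,G_2$ are even, $G_1$ is odd, and $G_2\ge0$. Moreover,*
$$G=\mathbb E\chi,\qquad\chi=(\mathsf d^{-1}-S)^{-1},\qquad S=Z+G/\omega^2. \tag{9}$$
*Along the corresponding subsequence,*
$$\partial_\eta F_n\to\int wG_2,\qquad\partial_\lambda F_n\to\int(\phi G_0-\psi G_1). \tag{10}$$

*Proof:* The law of $\mathbf X$ is invariant under conjugation by the antiperiodic shift, so the four blocks of $G^{(n)}$ are multipliers. Block inversion gives
$$\mathbf X^{-1}=\begin{pmatrix}B&-P_1\\P_2&B^\top\end{pmatrix},\qquad P_1=\eta\,w^{-1/2}(\tilde X^\top\tilde X+\eta^2)^{-1}w^{-1/2}.$$
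Here $B$ is real, and $P_2$ is obtained from $P_1$ by transposing $\tilde X$.

Reflection of time transposes every Toeplitz matrix. Combined with $A\mapsto-A$, it sends $X$ to a matrix with the law of $X^\top$. The expected neuron-1 blocks of $P_1$ and $P_2$ are therefore transposes of each other. They are symmetric, so they coincide. This gives the form of $G$. The parities hold because all the matrices are real.

Let $\mathcal G$ be the inverse of $\mathbf X$ with neuron 1 deleted. Since $A_{l1}=-A_{1l}$, the Schur complement formula gives
$$(\mathbf X^{-1})_{11}=\Big(\mathsf d_1^{-1}-Z+I\sum_{j,l\ge2}A_{1j}A_{1l}\,\mathcal G_{jl}\,I\Big)^{-1}.$$
The first row of $A$ is independent of $\mathcal G$, so the sum equals $\frac1n\sum_j\mathcal G_{jj}+O(n^{-1/2})$ in $L^2$. Deleting or resampling one neuron changes the inverse by a matrix of bounded rank and norm. It therefore changes this average by $O(1/n)$. By the bounded differences inequality [24], the average is $G^{(n)}+O(n^{-1/2})$ in $L^2$.

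Now $IGI=-G/\omega^2$. The matrix $\mathsf d^{-1}-S$ has a uniformly bounded inverse, since the Hermitian part of $\mathbf j(\mathsf d^{-1}-S)$ is at least $\eta w$. Passing to the limit proves (9). Finally, (10) follows from $\partial F_n=-\frac1{2T}\operatorname{tr}(G^{(n)}\partial Z)$. $\square$

From now on assume $2\lambda+\eta\le1$, so that $|Z|\le w$. Write $S=S_0+S_1\mathbf i+\Gamma\mathbf j$, where
$$S_1=-\lambda\psi+G_1/\omega^2,\qquad\Gamma=\eta w+G_2/\omega^2>0.$$
Let $\chi(\omega,\omega')$ be the $2\times2$ blocks of $\chi$ in the frequency basis. Define a symmetric nonnegative kernel by
$$m(\omega,\omega')=\tfrac14\mathbb E\big(\|\chi(\omega,\omega')\|_F^2+\|\chi(\omega',\omega)\|_F^2\big),\qquad(mf)(\omega)=\sum_{\omega'}m(\omega,\omega')f(\omega').$$

**Lemma 3.** *For all $f,g\ge0$ and $R\ge0$, with an absolute constant $C$,*
$$mS_1=G_1,\qquad m\Gamma=G_2,\qquad|G|\le|\omega|,\qquad|S|\le2/|\omega|, \tag{11}$$
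$$\int f\,mg\le\Big(\int\omega^2f^2\Big)^{1/2}\Big(\int\omega^2g^2\Big)^{1/2}, \tag{12}$$
$$\int_{|\omega|\ge R}wG_2\le C\eta+\frac C{1+R}. \tag{13}$$

*Proof:* The Hermitian parts of $\mathbf i\chi^{-1}$, $\mathbf j\chi^{-1}$ and $\chi^{-1}$ are $S_1$, $\Gamma$ and $\mathsf d^{-1}-S_0\ge1-S_0$, respectively. Multiply each by $\chi^*$ on the left and $\chi$ on the right, and take the expected trace of the $(\omega,\omega)$ block. Repeat with $\chi^{-1}\mathbf i$, $\chi^{-1}\mathbf j$ and $\chi^{-1}$, interchanging $\chi$ and $\chi^*$. Averaging the two results gives
$$mS_1=G_1,\qquad m\Gamma=G_2,\qquad m(1-S_0)\le G_0.$$
In particular $G_2>0$. By Jensen's inequality, $m(\omega,\omega)\ge|G|^2$. Hence $G_2\ge|G|^2G_2/\omega^2$, which proves (11).

By Cauchy–Schwarz and symmetry,
$$\int f\,mg\le\Big(\int f^2\,\frac{m\Gamma}\Gamma\Big)^{1/2}\Big(\int g^2\,\frac{m\Gamma}\Gamma\Big)^{1/2}.$$
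Since $m\Gamma=G_2\le\omega^2\Gamma$, this proves (12).

Put $r=m1$ and $b=2|\omega|^{-1}1_{|\omega|\le4}$. Then $S_0\le\frac12+b$, so $r\le2|G|+2\,mb$. As $|G|^2\le r$, we also get $r\le4+4\,mb$. With (12), this yields $\int w^2r\le C$. Next,
$$\int\frac{rG_2}{\omega^2}\le2\int\frac{|G|^2}{\omega^2}+2\int\Gamma\,mb=2\int\frac{|G|^2}{\omega^2}+2\int bG_2\le C.$$
Here we used $bG_2\le2\cdot1_{|\omega|\le4}$, and that $|G|^2/\omega^2$ is at most $1$ for $|\omega|\le1$ and at most $2w^2r$ otherwise. Finally, for $f=w1_{|\omega|\ge R}$,
$$\int fG_2=\eta\int f\,mw+\int f\,m\Big(\frac{G_2}{\omega^2}\Big)\le\eta\int w^2r+(\max f)\int\frac{rG_2}{\omega^2}.$$
This proves (13). $\square$

### 3.3 Mixing of frequencies

The next result is where the non-recurrence of the gains enters.

**Proposition 1.** *Fix $K\ge1$. Consider any sequence of parameters with $\eta\to0$, $T\to\infty$ and $0\le\lambda\le K\eta$, and any choice of limit points $G$. Then $\int w|G_1|\to0$.*

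*Proof:* Constants may depend on $K$. We show that the odd function $u=S_1/\Gamma$ is almost constant where $\Gamma$ is not small.

*Step 1: an energy bound.* By (11), $|G_1|\le\|u\|_\infty G_2$. At a maximum of $|u|$, this gives
$$\|u\|_\infty(\eta w+G_2/\omega^2)=|S_1|\le2\lambda w+\|u\|_\infty G_2/\omega^2.$$
Thus $|u|\le2K$ and $|G_1|\le2KG_2$. Let a prime denote evaluation at $\omega'$. By (11) and (13),
$$\frac1T\sum_{\omega,\omega'}m(\omega,\omega')\,\Gamma\Gamma'(u-u')^2=2\int u\,(S_1G_2-\Gamma G_1)=-2\int u\,(\lambda\psi G_2+\eta wG_1)\le C\eta. \tag{14}$$

*Step 2: a threshold.* Let the integer $p$ tend to infinity so slowly that $2^{-2^{2p}}\ge\eta^{1/4}$. The $p$ intervals $(\varepsilon^2,\varepsilon)$ with $\varepsilon=2^{-2^k}$, $p\le k<2p$, are disjoint. Since $\int w^2\le C$, we can choose one of them so that
$$\varepsilon\to0,\qquad\eta/\varepsilon^2\to0,\qquad\int w^2\,1_{\varepsilon^2<\Gamma<\varepsilon}\to0. \tag{15}$$
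Set $\theta=u1_{\Gamma\ge\varepsilon}$. It is odd and bounded by $2K$.

*Step 3: $\theta$ almost commutes with the gain.* Write $\|B\|_2^2=\frac1T\mathbb E\|B\|_F^2$. Fix $R\ge1$, and let $P=1_{|\omega|\le R}$. We claim that
$$\|P[\theta,\mathsf d]P\|_2\to0. \tag{16}$$
We have $(1-\mathsf dS)\chi=\chi(1-S\mathsf d)=\mathsf d$, and $\theta$ commutes with $S$. Therefore
$$P[\theta,\mathsf d]P=\big(P(1-\mathsf dS)\,\omega\big)\,\big(\omega^{-1}[\theta,\chi]\,\omega^{-1}\big)\,\big(\omega\,(1-S\mathsf d)P\big).$$
By (11), the outer factors have norm at most $R+2$.

Fix $0<\kappa<1$. Let $E$ consist of the frequencies with $|\omega|<\kappa$, together with those for which $|\omega|\le\kappa^{-3}$ and $\varepsilon^2<\Gamma<\varepsilon$. By (15), $\int1_E\le2\kappa+o(1)$. Setting to zero the rows and columns of the middle factor indexed by $E$ changes the product by a matrix of rank at most $4|E|$. For any matrices,
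$$\|B\|_F^2\le\|B\|^2\operatorname{rank}(B-B_1)+\|B_1\|_F^2.$$
Since $\|[\theta,\mathsf d]\|\le4K$, we obtain
$$\|P[\theta,\mathsf d]P\|_2^2\le C\kappa+o(1)+\frac{C_R}T\sum_{\omega,\omega'\notin E}m(\omega,\omega')\frac{(\theta-\theta')^2}{\omega^2\omega'^2}.$$
By (12), the pairs with one frequency beyond $\kappa^{-3}$ contribute at most
$$C_R\Big(\int_{|\omega|>\kappa^{-3}}\omega^{-2}\Big)^{1/2}\Big(\int_{|\omega|\ge\kappa}\omega^{-2}\Big)^{1/2}\le C_R\,\kappa.$$
The other pairs have $\kappa\le|\omega|,|\omega'|\le\kappa^{-3}$, and are of three kinds up to symmetry.

- Those with $\Gamma,\Gamma'\ge\varepsilon$ contribute at most $C_{R,\kappa}\,\eta/\varepsilon^2$, by (14).
- Those with $\Gamma\le\varepsilon^2$ and $\Gamma'\ge\varepsilon$ contribute at most $C_{R,\kappa}\,\varepsilon$, because for such $\omega$ we have $\sum_{\Gamma'\ge\varepsilon}m(\omega,\omega')\le G_2/\varepsilon\le\omega^2\varepsilon$.
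- Those with $\Gamma,\Gamma'\le\varepsilon^2$ contribute zero.

Taking the limit along the sequence and then letting $\kappa\to0$ proves (16).

*Step 4: $\theta$ tends to zero.* A multiplier $f$ has entries $\check f(\ell-j)$, and $|\check f|$ is $L$-periodic. Let $\nabla_af(\vartheta)=f(\vartheta+2\pi a/L)-f(\vartheta)$ for $a\in\mathbb Z$, with $\vartheta$ taken modulo $2\pi$. Summing over $-L/2<j\le L/2$, we have
$$\|[f,\mathsf d]\|_2^2=T\sum_j|\check f(j)|^2\,\mathbb E|\mathsf d(\ell+j)-\mathsf d(\ell)|^2,\qquad\int|\nabla_af|^2=T\sum_j|\check f(j)|^2\,|e^{2\pi iaj/L}-1|^2.$$
By (6), it follows that
$$\int|\nabla_af|^2\le C\Big(1+\frac{a^2}{T^2}\Big)\|[f,\mathsf d]\|_2^2,\qquad\|[f,\mathsf d]\|_2^2\le CT^2\int|\nabla_1f|^2. \tag{17}$$

Let $\zeta(\omega)$ equal $1$ for $|\omega|\le R/2$, equal $0$ for $|\omega|\ge R$, and be linear in between. The second inequality in (17) gives $\|[\zeta,\mathsf d]\|_2^2\le C/R$ for large $T$. For $f=\zeta\theta\zeta$,
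$$[f,\mathsf d]=\zeta[\theta,\mathsf d]\zeta+[\zeta,\mathsf d]\theta\zeta+\zeta\theta[\zeta,\mathsf d].$$
Hence (16) implies $\limsup\|[f,\mathsf d]\|_2^2\le C/R$, with $C$ independent of $R$.

Fix $R_0\ge1$ and take $R\ge2R_0$. Since $\theta$ is odd,
$$2\Big(\int_{|\omega|\le R_0}1\Big)\int_{|\omega|\le R_0}\theta^2=\frac1{T^2}\sum_{|\omega|,|\omega'|\le R_0}(\theta-\theta')^2\le\frac1T\sum_{|a|\le R_0T}\int|\nabla_af|^2\le C_{R_0}\|[f,\mathsf d]\|_2^2.$$
As $R$ is arbitrary, $\int_{|\omega|\le R_0}\theta^2\to0$.

To conclude, note that $G_1=\omega^2(u\Gamma+\lambda\psi)$ and $\Gamma\le2/|\omega|$. Thus
$$|G_1|\le2|\omega\theta|+\omega^2(2K\varepsilon+2\lambda),$$
so $\int_{|\omega|\le R_0}w|G_1|\to0$. By Step 1 and (13), the remaining frequencies contribute at most $C\eta+C/R_0$. Let $R_0\to\infty$. $\square$

*Proof of Theorem 3:* By (13), $\int wG_2\le C_0$ for an absolute constant $C_0$. Choose $K$ with $K\delta^2/2\ge C_0+2$. By (7) and (11),
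$$\int(\phi G_0-\psi G_1)\le\int\phi\,|\omega|+2\int w|G_1|,\qquad\lim_{T\to\infty}\int\phi\,|\omega|=\frac{\delta^2}\pi.$$
By Proposition 1, we can fix $0<\eta\le1/(2K+1)$ so that the left-hand side is at most $\delta^2/2$ for all large $T$, all $\lambda\in[0,K\eta]$ and all limit points $G$.

Let $0<\eta'<\eta$. Integrate the derivatives of $F_n$ from $(\eta',0)$ to $(\eta,0)$ and then to $(\eta,K\eta)$. They are bounded uniformly in $n$ on this path, so (10) and Fatou's lemma give
$$\limsup_n\big[F_n(\eta,K\eta)-F_n(\eta',0)\big]\le C_0\eta+K\eta\delta^2/2.$$
By Lemma 1(b), $\liminf_nF_n(\eta',0)\ge2\eta-o(1)$ as $T\to\infty$, uniformly in $\eta'$. Letting $\eta'\to0$ in Lemma 1(a), we obtain
$$\liminf_n\frac{\mathbb E\Lambda(M)}{nT}\ge\eta\qquad\text{for all large }T.$$

Now fix $t>0$ and let $k=\lfloor t/\tau\rfloor$. Split $M$ into blocks of $k$ factors, which all have the same law, and a shorter remainder. By (4) and $\Lambda(M_\ell)\le n\tau\|A\|$,
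$$\mathbb E\Lambda(M)\le\frac Lk\,\mathbb E\Lambda(M_k\cdots M_1)+Ctn.$$
For each neuron, the cut in the cyclic sampling falls among the first $k$ sites with probability at most $t/T$. Otherwise these sites sample a stationary copy of $d$. We may therefore couple the two models so that, by (5) and Gronwall's inequality,
$$n^{-1/2}\,\mathbb E\|M_k\cdots M_1-J(t)\|_F\le C_tT^{-1/2}.$$
Using (4) again and letting $T\to\infty$ proves the theorem with $h=\eta$. $\square$

## 4 Nonlinear Activation Functions

To apply Theorem 3 to Eq. (1), we must identify the limiting gains, verify (5) for them, and remove their dependence on $A$. Until the last paragraph of this section, $y(0)\sim\mu_\beta^{\otimes n}$.

### 4.1 The mean-field equation

Write $J(t,s)=J(t)J(s)^{-1}$. For times in a compact interval and Lipschitz $f$, consider the quantities
$$\frac1n\sum_if\big(y_i(t_1),\dots,y_i(t_k)\big),\qquad\frac1n\operatorname{tr}D(t)J(t,s),\qquad\frac1n\Lambda(J(t)). \tag{18}$$
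By Gronwall's inequality, the derivatives of $y(t)$ and $J(t,s)$ in any unit direction of $(y(0),\sqrt nA)$ are at most $e^{C(1+\|A\|)}$, in Euclidean and Frobenius norm respectively. The quantities (18) thus have gradients of norm at most $n^{-1/2}e^{C(1+\|A\|)}$. Consequently, **their variances are $O(1/n)$**.

**Proposition 2.** *The convergence and uniqueness statements of Theorem 2 hold.*

*Proof:* The process $y_1$ is stationary. It is time-reversible because $A$ and $-A$ have the same law. Put $Q_n(t)=\mathbb E\,\sigma(y_1(t))\sigma(y_1(0))$.

Let $\tilde y,\tilde D,\tilde J$ refer to the network with neuron 1 deleted and the same remaining initial values. This network is also stationary, and it is independent of $y_1(0)$ and of $a=(A_{1j})_{j\ge2}$. The vector $z=(y_j)_{j\ge2}$ solves the equation of $\tilde y$ with the additional forcing $-a\,\sigma(y_1)$. The linear response to this forcing is
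$$p(t)=-\int_0^t\tilde J(t,s)\,a\,\sigma(y_1(s))\,ds.$$

The following estimates hold in every fixed moment, locally uniformly in time. Given the reduced network, each coordinate of $\tilde Ja$ is Gaussian with variance at most $\|\tilde J\|^2/n$. Since $\sigma$ is bounded, $\|p\|_{\ell^4}^2=O(n^{-1/2})$ and $\|p\|=O(1)$. Taylor's formula gives
$$\|\sigma(z)-\sigma(\tilde y)-\tilde Dp\|\le\|z-\tilde y-p\|+C\|p\|_{\ell^4}^2.$$
The derivative of $z-\tilde y-p$ is the reduced weight matrix times the vector on the left. By Gronwall's inequality, both sides are $O(n^{-1/2})$. Hence
$$\dot y_1(t)=a^\top\sigma(\tilde y(t))-\int_0^ta^\top\tilde D(t)\tilde J(t,s)\,a\;\sigma(y_1(s))\,ds+O(n^{-1/2}).$$

By concentration of quadratic forms and of (18), the kernel is within $O(n^{-1/2})$ of
$$\frac1n\sum_j\mathbb E\,\frac{\partial\sigma(\tilde y_j(t))}{\partial\tilde y_j(s)}=\frac\beta n\,\mathbb E\,\sigma(\tilde y(t))^\top\sigma(\tilde y(s))=\beta Q_n(t-s)+O(n^{-1/2}).$$
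The first equality is integration by parts against the product law of $\tilde y(s)$. The second uses $\|z-\tilde y\|=O(1)$ and exchangeability. Likewise, given the reduced network and $y_1(0)$, the process $a^\top\sigma(\tilde y(t))$ is centered Gaussian with covariance $Q_n(t-s)+O(n^{-1/2})$.

This process and $y_1$ have derivatives bounded in $L^2$, so their laws are tight for locally uniform convergence. Every subsequential limit solves (3).

For uniqueness, fix a time horizon. By Gronwall's inequality, $\sigma(Y(t))\sigma(Y(0))$ is Lipschitz as a function of the memory kernel in $L^1[0,t]$. Its first two derivatives with respect to the forcing $\xi$ are bounded multilinear forms on $L^1[0,t]$, so they have bounded kernels. Given two solutions with covariances $Q$ and $\bar Q$, interpolate their forcings, taken independent, by $\sqrt{1-s}\,\xi+\sqrt s\,\bar\xi$. Gaussian integration by parts yields
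$$|Q(t)-\bar Q(t)|\le C\int_0^t|Q(s)-\bar Q(s)|\,ds.$$
Thus $Q=\bar Q$, which determines the law of $Y$. It follows that $y_1$ converges in law to $Y$. The variance bound for (18) then gives convergence of the empirical law. $\square$

### 4.2 Frequency analysis

*End of the proof of Theorem 2:* Write $\sigma_t=\sigma(Y(t))$. Since $Y(0)$ and $\xi$ are independent, (3) gives
$$\mathbb E[\sigma_0\dot Y(s)]=-\beta\int_0^sQ(s-u)Q(u)\,du,\qquad s\in\mathbb R. \tag{19}$$
By stationarity, $\mathbb E[\sigma_t\dot Y(s)]=-\beta\int_t^sQ(s-u)Q(u-t)\,du$. Solving (3) for $\xi(s)$, we deduce
$$\mathbb E[\sigma_t\,\xi(s)]=\beta\int_0^tQ(t-u)Q(u-s)\,du.$$
Let a hat denote the Laplace transform on $[0,\infty)$, at a point $z$ with $\operatorname{Re}z>0$. The last identity becomes
$$\mathbb E\big[\hat\sigma\,\overline{\hat\xi}\,\big]=\beta\hat Q\;\mathbb E|\hat\xi|^2.$$
The processes $\sigma_t$ and $\xi(t)$ have the same covariance, so $\mathbb E|\hat\sigma|^2=\mathbb E|\hat\xi|^2>0$. By Cauchy–Schwarz, $|\beta\hat Q(z)|\le1$. Since $\frac1\pi\operatorname{Re}\hat Q$ is the Poisson integral of the spectral measure of $Q$, that measure has a density bounded by $1/(\pi\beta)$. This proves statement 1.

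Let $B(t)=\mathbb E[\sigma_0Y(t)]=\mathbb E[\sigma_{-t}Y(0)]$. Integration by parts gives $B(0)=1/\beta$. Since $Q(t)\to0$, the variables $\sigma_{-t}$ tend weakly to zero in $L^2$, so $B(t)\to0$. By (19), $z\hat B-1/\beta=-\beta\hat Q^2$. As $\hat Q(z)>0$ for real $z>0$, it follows that $\hat Q(z)\to1/\beta$ when $z\downarrow0$.

Put $\Delta(t)=\mathbb E(\int_0^t\sigma_s\,ds)^2$, so that $\hat\Delta=2\hat Q/z^2$. By statement 1 and Plancherel's theorem, $g(t)=2t/\beta-\Delta(t)$ is nonnegative. We have just shown that $\hat g(z)=o(z^{-2})$. Suppose $g(t_k)\ge ct_k$ for a sequence $t_k\to\infty$. The triangle inequality gives
$$\sqrt{\Delta(t)}\le\sqrt{\Delta(t_k)}+\sqrt{2|t-t_k|/\beta}.$$
Hence $g\ge c't_k$ on $[t_k,(1+c')t_k]$ for some $c'>0$. This contradicts $\hat g(1/t_k)=o(t_k^2)$ and proves statement 2. $\square$

The gains are even functions of $Y$, so the decay of $Q$ does not by itself prevent them from recurring. We exclude recurrence by recovering the Gaussian forcing from the path.

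**Proposition 3.** *The process $d=\sigma'(Y)$ satisfies the hypotheses of Theorem 3.*

*Proof:* We have $v(t)\le Ct^2$, because $\sigma''$ is bounded and $\mathbb E\dot Y^2=Q(0)$. It remains to prove $\liminf_{t\to\infty} v(t)>0$. Define
$$\Xi(t)=\dot Y(t)+\beta\int_0^\infty Q(u)\,\sigma_{t-u}\,du.$$
The integral converges in $L^2$, because $Q\in L^2$ and $\sigma_t$ has a bounded spectral density. By (3), $\Xi(t)-\xi(t)\to0$ in $L^2$ as $t\to\infty$. Since $\Xi$ is stationary, it is a centered Gaussian process with covariance $Q$. Thus
$$\mathbb E\big(\Xi(t)^2-\Xi(0)^2\big)^2=4\big(Q(0)^2-Q(t)^2\big)\longrightarrow4Q(0)^2>0. \tag{20}$$

Bulinskaya's lemma [27] states that a process with $C^1$ paths and uniformly bounded one-time densities almost surely never vanishes together with its derivative. So the zeros of $Y$ are isolated, and $Y$ changes sign at each of them. The path $d$ determines $|Y|$, and hence determines $Y$ up to one global sign. Since $\Xi$ is odd in $Y$, the variable $\Xi(0)^2$ is a measurable function of $d$.

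Suppose that $v(t_k)\to0$ with $t_k\to\infty$. Then every Lipschitz function of finitely many values of $d$ is the $L^2$ limit of its time shifts by $t_k$. Such functions are dense and shifts are isometries, so the same holds for $\Xi(0)^2$. This contradicts (20). $\square$

### 4.3 Instability of nonlinear RNNs

The gains of the actual network depend on $A$. However, at any fixed resolution they have only $e^{O(n)}$ possible histories, while $A$ has of order $n^2$ independent entries. This allows a union bound over all histories.

*Proof of Theorem 1:* Fix $t$. For a skew-symmetric $A$ with $\|A\|\le3$ and a diagonal path $0\le D\le\mathrm{Id}$, let $\Phi(A,D)=\frac1n\Lambda(J(t))$, where $J$ solves Eq. (2). Extend $\Phi$ to all skew-symmetric $A$ by projecting onto the convex set $\{\|A\|\le3\}$ in Frobenius norm. By Duhamel's formula and (4),
$$|\Phi(A,D)-\Phi(A',D')|\le\frac{C_t}{\sqrt n}\Big(\|A-A'\|_F+\int_0^t\|D-D'\|_F\,ds\Big). \tag{21}$$
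For deterministic $D$, let $\bar\Phi(D)=\mathbb E\Phi(A,D)$. Gaussian concentration gives
$$\mathbb P\big(|\Phi(A,D)-\bar\Phi(D)|>\epsilon\big)\le2e^{-c_t\epsilon^2n^2}.$$

Now let $D$ be the gains of the network, and let $D^*$ consist of independent copies of $d$, independent of $A$. Form $D_k$ by freezing $D$ on each of $k$ equal subintervals of $[0,t]$ and rounding its entries up to multiples of $1/k$. Form $D_k^*$ in the same way. By (21), rounding changes $\Phi$ by at most $C_t/k$ in expectation, in both cases.

Each neuron now has one of $k^k$ histories, so $D_k$ takes at most $k^{kn}$ values. For fixed $k$, a union bound gives
$$\Phi(A,D_k)-\bar\Phi(D_k)\to0\quad\text{in probability.}$$
By permutation invariance, $\bar\Phi(D_k)$ depends only on the proportions of neurons with each history. By (21), it is continuous in these proportions, uniformly in $n$. The proportions for $D_k$ and $D_k^*$ converge in probability to the same constants. This follows from Proposition 2 and the law of large numbers, since $d(s)$ has no atoms.

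Letting $n\to\infty$ and then $k\to\infty$, we conclude that
$$\tfrac1n\Lambda(J(t))-\mathbb E\Phi(A,D^*)\to0\quad\text{in probability.}$$
By Proposition 3 and Theorem 3, there is $h>0$, independent of $t$, with $\liminf_n\mathbb E\Phi(A,D^*)\ge2ht$. Hence $\liminf_n\frac1n\mathbb E\Lambda(J(t))\ge2ht$. The variance bound for (18) gives
$$\mathbb P\big(\Lambda(J(t))<hnt\big)=O(1/n). \tag{22}$$

Suppose $\Lambda(J(t))\ge hnt$ and $\|A\|\le3$, so that $\|J(t)^{\pm1}\|\le e^{3t}$. If exactly $q$ singular values are at least $e^{ht/2}$, then $hnt\le3tq+hnt/2$, so $q\ge hn/6$. Since $\det J(t)=1$, we have $\Lambda(J(t)^{-1})=\Lambda(J(t))$. The same count therefore applies to the small singular values.

Finally, given $e>0$, choose $\beta$ with $\int\Psi\,d\mu_\beta=e$. Under $\mu_\beta^{\otimes n}$, the energy $H$ is a sum of independent, identically distributed, non-lattice variables of finite variance. The local limit theorem [28] gives
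$$\mu_\beta^{\otimes n}(ne-1\le H\le ne)\ge cn^{-1/2}.$$
The density of $\mu_\beta^{\otimes n}$ on this shell is at most $e^\beta$ times its minimum over $\{H\le ne\}$. Hence the uniform law on $\{H\le ne\}$ has density at most $C\sqrt n$ with respect to $\mu_\beta^{\otimes n}$. Under the uniform law, the probability in (22) is thus $O(n^{-1/2})$. $\square$

## 5 Conclusions

Wide random skew-symmetric networks do generate perpetually, but they behave very differently from collections of planar oscillators. The signal of a neuron is stationary with a continuous spectrum, its correlations decay, and the state of the neuron diffuses. At every positive energy per neuron, gradients explode exponentially in a positive fraction of directions and vanish exponentially in another. Conservation of energy and purely imaginary eigenvalues therefore do not secure stable long-term propagation, even for typical weights and states.

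Our proof gives no explicit value of $h$. Its dependence on the energy, the treatment of initial laws far from equilibrium, and the positivity of the infinite-time Lyapunov exponents at fixed width remain open.
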